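\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Faster Learning of Marginals and DNF Formulas\\
from Locally Differentially-Private Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study learning from records with $d$ binary attributes, drawn from an
arbitrary distribution and protected by local differential privacy. An
interactive protocol is used to build an ambiguity set that contains the
distribution and determines the probability of every conjunction of
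attributes to within $\alpha$. The number of users and the running time are
$\exp(\tO(d^{3/10}))$, where the exponent is polylogarithmic in $1/\alpha$.
The same bound is proved for regression against sums of conjunctions, for
agnostic learning of conjunctions, and for distribution-free PAC learning of
polynomial-size DNF formulas. Even without privacy, the best previous bound
for the last two problems was $\exp(\tO(d^{1/3}))$. For DNF formulas, that
bound dates from 2001 and is optimal for linear representations over a fixed
set of features. Our features are adapted to the distribution, so that a
truncated inclusion--exclusion formula converges quickly. For conjunctions of
at most $k$ attributes, the cost is $\exp(\tO(k^{3/7}))$, compared with
$d^{O(\sqrt{k})}$ for polynomial approximation.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}
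\IEEEPARstart{M}{odels} trained on personal records are increasingly expected
to come with a privacy guarantee. Local differential privacy provides one that
needs no trusted curator, because users randomize whatever they
send~\cite{klnrs}. Farokhi~\cite{farokhi} proposed to learn from such data by
surrounding it with an ambiguity set that contains the true distribution and
optimizing against the worst member of this set. For $d$ bounded attributes
and privacy budget $\epsilon$, the radius of the Wasserstein ball in that work
stays of order $d^{3/2}/\epsilon$ however many users take part. This leaves
open what it costs, in users and in computation, to obtain an ambiguity set
that is tight for the models of interest when nothing is assumed about the
distribution.

For binary attributes, the basic instance of this question concerns
conjunctions. Their probabilities are the marginals, or contingency tables, of
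the data. Decision trees and formulas in disjunctive normal form (DNF) are
assembled from them. At constant accuracy, polynomial approximation releases
all marginals of width $k$ at cost $d^{O(\sqrt{k})}$~\cite{tuv}.
Non-interactive local protocols need $(d/k)^{\Omega(\sqrt{k})}$
users~\cite{enu}, and hence $\exp(\Omega(\sqrt{d}))$ users for all marginals.
This lower bound covers any dataset that is perturbed once and then shared, as
in~\cite{farokhi}. With a trusted curator, cost $\exp(\tO(d^{1/3}))$ suffices
for answering most marginals~\cite{hrs}. Releasing marginals through
statistical queries is closely tied to agnostic learning of
conjunctions~\cite{ghru}.

The exponent $1/3$ has been the limit without privacy as well. Agnostic
learning of conjunctions goes back to~\cite{kss}. Its cost was
$\exp(\tO(\sqrt{d}))$~\cite{kkms} until Diakonikolas, Kane, and Ren~\cite{dkr}
reduced it to $\exp(\tO(d^{1/3}))$, in the work closest to ours. Probably
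approximately correct (PAC) learning of DNF formulas goes back
to~\cite{valiant}. To our knowledge, the fastest distribution-free algorithm
that uses only random examples has remained the one of Klivans and
Servedio~\cite{ks}, with running time $\exp(\tO(d^{1/3}))$. Razborov and
Sherstov~\cite{rs} proved that $\exp(\Omega(d^{1/3}))$ fixed features are
necessary for writing every polynomial-size DNF formula as the sign of a
linear combination of features.

In this paper, we lower the exponent to $3/10$ for all these problems, under
local differential privacy and for every distribution. We construct
$\exp(\tO(d^{3/10}))$ features, adapted to the distribution, whose span
approximates every conjunction (Theorem~\ref{tho:features}). They yield a
tight ambiguity set for all marginals (Theorem~\ref{tho:marginals}), a
regression method with a near-optimal risk certificate
(Theorem~\ref{tho:learning}), and faster learners for conjunctions and DNF
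formulas (Theorem~\ref{tho:dnf}). For width $k$, the exponent becomes
$\tO(k^{3/7})$ (Theorem~\ref{tho:width}). The source of the gain is as
follows. The method of~\cite{dkr} pays $d/m$ in the exponent to reduce to
records with $m$ ones, and then uses polynomials of degree $\sqrt{m}$. We
partition these sparse records further. In each part, conditioning on a few
ones makes only an exceptional set of attributes much more likely, and almost
every record has at most $b\ll m$ ones in that set. Inclusion--exclusion
converges quickly outside the exceptional sets, and degree about $\sqrt{b}$ is
enough inside them.

Several ingredients are borrowed. The reduction to sparse records is adapted
from~\cite{dkr}, and the univariate approximations follow~\cite{ns,sv}. The
partition uses an entropy argument of the kind found in correlation rounding
and measure decompositions~\cite{rt,eldan}. The expansion is modeled on
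Whitney's broken-circuit expansion~\cite{whitney}. Independence between two
sets is also known to make their disjointness cheaper to decide, with about
$\sqrt{d}$ bits~\cite{bfs} or $d^{1/4}$ qubits~\cite{bgk} of communication at
constant error. Those protocols know the distributions of both sets and give
no running-time bound for learning.

\section{Overview of Polynomial Approximation}
This section fixes notation and records two classical approximations. We
identify $x\in\{0,1\}^d$ with a subset of $[d]:=\{1,\dots,d\}$ and write
$x_T:=\prod_{j\in T}x_j$. There are at most $(d+1)^h$ subsets of $[d]$ of size
at most $h$. The \emph{weight} of a polynomial is the sum of the absolute
values of its coefficients. The Chebyshev polynomial $\mathfrak{T}_D$
satisfies $\mathfrak{T}_D(\cos\varphi)=\cos(D\varphi)$, has weight at most
$3^D$, and obeys
\begin{align*}
\mathfrak{T}_D(1+\delta)\geq\tfrac12(1+\sqrt{2\delta})^D
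\geq 2^{D\sqrt{\delta}-1},\quad \delta\in[0,1].
\end{align*}

\begin{proposition}\label{prop:univariate}
Let $\mu,b\geq1$ be integers and $\alpha,\tau\in(0,1)$.
\begin{enumerate}
\item Let $D:=\lceil\sqrt{\mu}\log_2(8/\alpha)\rceil$. There are rates
$a_i\in[0,D/\mu]$ and coefficients with $\sum_{i=0}^D|c_i|\leq6^D$ such that,
for all integers $M\geq0$,
\begin{align*}
\Big|\one\{M=0\}-\sum_{i=0}^Dc_ie^{-a_iM}\Big|\leq\frac{\alpha}{4}.
\end{align*}
\item Let $a\geq0$, $\Lambda:=\ln(2/\tau)$, and
$r:=2\sqrt{\Lambda(ab+\Lambda)}$. There are coefficients with
$|\gamma_l|\leq2^l$ such that, for all integers $0\leq M\leq b$,
\begin{align*}
\Big|e^{-aM}-\sum_{0\leq l\leq r}\gamma_l\binom{M}{l}\Big|\leq\tau.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For the first part, put $\lambda:=1+1/\mu\leq2$. The ratio
$\mathfrak{T}_D(\lambda^{1-M})/\mathfrak{T}_D(\lambda)$ equals one at $M=0$.
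For $M\geq1$, its absolute value is at most
$2^{1-D/\sqrt{\mu}}\leq\alpha/4$. Expanding it in powers of $\lambda^{-M}$
gives the claim with $a_i=i\ln\lambda$.

For the second part, let $W$ be the difference of two independent Poisson
variables of mean $ab/2$. As $\EE\{\cos(W\varphi)\}=e^{ab(\cos\varphi-1)}$, we
have $e^{-aM}=\EE\{\mathfrak{T}_{|W|}(1-M/b)\}$ on $[0,b]$. For $t\in[0,1]$,
the probability of $|W|>r$ is at most $2\exp(abt^2-tr)$. This is at most
$\tau$ for $t=\sqrt{\Lambda/(ab+\Lambda)}$. Dropping the terms with $|W|>r$
thus leaves a polynomial of degree at most $r$, with error at most $\tau$,
that is bounded by one on $[0,b]$. Its values at $0,\dots,b$ are given by
Newton's formula, in which $\gamma_l$ is its $l$-th forward difference at zero
for $l\leq b$. Take $\gamma_l=0$ for $l>b$.
\end{IEEEproof}

\section{Machine Learning with Private Binary Data}
\subsection{Risk Minimization with Conjunctions}
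Each of $n$ users holds an independent record
$(x,y)\in\{0,1\}^d\times\mathcal{Y}$ from an unknown distribution $\PP$. A
conjunction is a product of literals $x_j$ or $1-x_j$, and its width is the
number of literals. By appending the negation of every attribute, which
doubles $d$, we may assume that each conjunction has the form
\begin{align*}
f_A(x):=\one\{x\cap A=\emptyset\},\quad A\subseteq[d],
\end{align*}
with width $|A|$. Our benchmark consists of the models
$\mathfrak{M}(x;\theta):=\sum_A\theta_Af_A(x)$, which include decision trees
and their ensembles. For $R\geq1$, the best expected risk is
\begin{align}\label{eqn:risk}
J^*:=\min_{\|\theta\|_1\leq R}\EE^{\PP}\{\ell(\mathfrak{M}(x;\theta),y)\}.
\end{align}

\begin{assumption}\label{assum:loss}
For every $y$, the loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz, and
$|\ell(0,y)|\leq1$.
\end{assumption}

The logistic, hinge, and absolute losses with labels in $[-1,1]$ meet this
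assumption. Throughout, $\alpha\in(0,1/2)$ is the accuracy, and $\tO(\cdot)$
hides an absolute constant and a fixed power of $\ln(2dR/\alpha)$. We take
$R=1$ in statements that involve no model. Time is counted in arithmetic
operations and evaluations of the loss and its subgradient.

\subsection{Local Privacy and Ambiguity Sets}
The analyst contacts each user once, and may choose the question in light of
earlier replies.

\begin{definition}[Local Differential Privacy]
A protocol is $\epsilon$-locally differentially private if, for any earlier
replies, changing the record of a user changes the probability of each
possible reply of that user by a factor of at most $e^{\epsilon}$.
\end{definition}

A \emph{statistical query}~\cite{kearns} is a function $\psi$ from records to
$[-1,1]$. An answer $\hat\psi$ is valid at tolerance $\rho$ if
$|\hat\psi-\EE^{\PP}\{\psi\}|\leq\rho$. A \emph{query algorithm} is a
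deterministic algorithm that sees $\PP$ only through such answers, and its
guarantees must hold for all valid answers. Its \emph{cost} is the maximum of
its running time, its number of queries, and $1/\rho$. The queries $\psi_i$
and answers $\hat\psi_i$ of a run define the ambiguity set
\begin{align}\label{eqn:ambiguity}
\mathcal{G}:=\{\GG:|\EE^{\GG}\{\psi_i\}-\hat\psi_i|\leq\rho
\mbox{ for all }i\}.
\end{align}
The answers are valid for every $\GG\in\mathcal{G}$. Therefore, whatever the
algorithm guarantees for $\PP$, it guarantees for all members of $\mathcal{G}$
at once. Privacy is obtained from the following standard
simulation~\cite{klnrs}.

\begin{theorem}\label{tho:ldp}
Let $\epsilon\in(0,1]$ and $\beta\in(0,1)$. A query algorithm of cost $N$ can
be run as an $\epsilon$-locally differentially private protocol with
$O(N^3\epsilon^{-2}\ln(2N/\beta))$ users, each sending one bit, such that
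$\PP\in\mathcal{G}$ with probability at least $1-\beta$.
\end{theorem}

\begin{IEEEproof}
Put $\kappa:=\tanh(\epsilon/2)\geq\epsilon/3$. A user who is asked $\psi$
sends a random sign with mean $\kappa\psi(x,y)$. The likelihood ratio is at
most $(1+\kappa)/(1-\kappa)=e^\epsilon$. Ask each query of
$\lceil18\ln(2N/\beta)/(\epsilon\rho)^2\rceil$ new users and divide their
average reply by $\kappa$. By Hoeffding's inequality, each answer is invalid
with probability at most $\beta/N$.
\end{IEEEproof}

\subsection{Features Adapted to the Distribution}
We begin with a condition under which a conjunction has a low-degree
approximation. Given integers $\mu,b\geq1$, set
\begin{align}\label{eqn:parameters}
D:=\Big\lceil\sqrt{\mu}\log_2\frac8\alpha\Big\rceil,\quad
h:=6D,\quad \tau:=(d+1)^{-2h}.
\end{align}
Both $h$ and $\ln(1/\tau)$ are $\tO(\sqrt{\mu})$, and $2^{-D}\leq\alpha/8$.

\begin{proposition}\label{prop:expansion}
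Let $\QQ$ be a distribution on $\{0,1\}^d$ and $A\subseteq[d]$. Let
$\mathcal{T}$ be a family of sets of size less than $h$ that contains every
such set $T$ with $\EE^{\QQ}\{x_T\}\geq2\tau$. Suppose that sets
$S(T)\subseteq[d]$, numbers $\pi_j\geq0$, and a function
$\chi:\{0,1\}^d\to\{0,1\}$ satisfy the following conditions:
\begin{itemize}
\item[(i)] $\sum_{j\in A}\pi_j\leq\mu$;
\item[(ii)] $\EE^{\QQ}\{x_Tx_j\}\leq\pi_j\EE^{\QQ}\{x_T\}$ for all
$T\in\mathcal{T}$ and $j\in A\setminus S(T)$;
\item[(iii)] $\QQ\{\chi=0\}\leq\alpha/4$, and $\chi(x)=1$ implies that
$|x\cap A\cap S(T)|\leq b$ for all $T\in\mathcal{T}$.
\end{itemize}
Then there is a polynomial $g$ of degree $\tO(\sqrt{\mu}+\sqrt{b})$ with
$\EE^{\QQ}\{|f_A-\chi g|\}\leq\alpha$. Its weight, and the time for computing
it from $A$, $\mathcal{T}$, and $S$, are $\exp(\tO(\sqrt{\mu}+\sqrt{b}))$.
\end{proposition}

\begin{IEEEproof}
Fix $a\in[0,D/\mu]$, put $u:=1-e^{-a}\leq\min\{1,D/\mu\}$, and define
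\begin{align*}
F_V(x):=e^{-a|x\cap V|}=\prod_{j\in V}(1-ux_j)\in[0,1].
\end{align*}
We expand $F_A$ along a binary tree. A node is a pair $(T,V)$ of disjoint
subsets of $A$ and stands for the function $(-u)^{|T|}x_TF_V$. The root is
$(\emptyset,A)$. A node is a leaf if $|T|=h$, if $T\notin\mathcal{T}$, or if
$V\subseteq S(T)$. Otherwise, take the least $j\in V\setminus S(T)$ and create
the children $(T,V\setminus\{j\})$ and $(T\cup\{j\},V\setminus\{j\})$. The
functions of the children add up to that of the parent, so the leaves add up
to $F_A$. Distinct leaves have distinct sets $T$, since the index at which
their paths separate belongs to exactly one of the two sets. In particular,
there are at most $(d+1)^h$ leaves.

Drop the leaves with $|T|=h$. Each element $j$ of such a set was added at a
node $(T',V')$ with $T'\in\mathcal{T}$ and $j\notin S(T')$. Thus (ii) gives
$\EE^{\QQ}\{x_T\}\leq\prod_{j\in T}\pi_j$. By (i), these leaves contribute an
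expected absolute error of at most
\begin{align*}
u^h\sum_{T\subseteq A,\,|T|=h}\ \prod_{j\in T}\pi_j
\leq\frac{(u\mu)^h}{h!}\leq\Big(\frac e6\Big)^{6D}\leq64^{-D}.
\end{align*}
Next, drop the leaves with $|T|<h$ and $T\notin\mathcal{T}$. Each contributes
at most $2\tau$. At every remaining leaf, $V\subseteq A\cap S(T)$, and so
$|x\cap V|\leq b$ whenever $\chi(x)=1$. There we replace $F_V$ by
$\sum_{l\leq r}\gamma_l\binom{|x\cap V|}{l}$ from
Proposition~\ref{prop:univariate}, which contributes at most $\tau$ on
$\{\chi=1\}$. The resulting polynomial $g_a$ satisfies
\begin{align*}
\EE^{\QQ}\{\chi|F_A-g_a|\}\leq64^{-D}+2\tau(d+1)^h\leq3\cdot64^{-D}.
\end{align*}
Let $g:=\sum_ic_ig_{a_i}$, with $c_i$ and $a_i$ from the first part of
Proposition~\ref{prop:univariate}. Adding the error of that approximation and
the probability of $\chi=0$, we obtain
\begin{align*}
\EE^{\QQ}\{|f_A-\chi g|\}
\leq3\Big(\frac{6}{64}\Big)^D+\frac\alpha4+\frac\alpha4\leq\frac{7\alpha}{8}.
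\end{align*}
The remaining $\alpha/8$ allows for rounding the coefficients.

The degree of $g$ is at most $h+r$, where
$r\leq2\sqrt{\Lambda(Db/\mu+\Lambda)}$ and $\Lambda=\ln(2/\tau)$. As $D$ and
$\Lambda$ are $\tO(\sqrt\mu)$, this is $\tO(\sqrt\mu+\sqrt b)$. Since
$\binom{|x\cap V|}{l}$ is a sum of at most $d^l$ monomials, the weight of $g$
is at most $6^D(d+1)^h(2d+1)^r$. Each tree has depth at most $d$, so the
construction takes the stated time.
\end{IEEEproof}

An arbitrary distribution need not satisfy these conditions, so we divide it
into parts that do. A \emph{cell} is a function $C:\{0,1\}^d\to[0,1]$. Its
mass is $\PP(C):=\EE^{\PP}\{C(x)\}$, and $\PP_C$ is the distribution with
density $C/\PP(C)$ relative to $\PP$. Define
\begin{align*}
p_j(C):=\PP_C\{x_j=1\}+1/d.
\end{align*}
If $C=C'+C''$, then $p_j(C)$ is the mass-weighted average of $p_j(C')$ and
$p_j(C'')$.

Our constructions consult the data in only two ways. A \emph{test at level
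$\xi$} of a mass, or of a ratio of masses, passes if that quantity is at least
$2\xi$ and fails if it is below $\xi$. In between, either outcome is allowed.
An \emph{estimate} $\hat p_j(C)$ satisfies
\begin{align}\label{eqn:estimate}
p_j(C)\leq\hat p_j(C)\leq2p_j(C).
\end{align}
If all levels, and the masses of all cells on which we condition, are at least
$\xi_0$, then queries with tolerance $\xi_0^2/(100d)$ implement both. Indeed,
they determine each mass and ratio to within $\xi_0/(2d)$, and
\eqref{eqn:estimate} follows by adding $3/(2d)$ to the measured value of
$\PP_C\{x_j=1\}$. A set $T$ with $|T|<h$ is \emph{listed} for $C$ if
$\PP_C\{x_T=1\}$ passes a test at level $\tau$. The listed sets can serve as
$\mathcal{T}$ for $\QQ=\PP_C$. The next proposition enforces conditions (ii)
and (iii) when the records are sparse.

\begin{proposition}\label{prop:partition}
Let $U\subseteq[d]$, let $\xi\in(0,1)$, and let $C_0$ be a cell such that
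$|x\cap U|\leq m$ whenever $C_0(x)>0$. Put
\begin{align*}
K:=\frac{m+1}{b}\ln(2d)\ln(e/\tau).
\end{align*}
A query algorithm, with cost polynomial in $e^K$, $1/\tau$, $1/\xi$, and the
time for evaluating $C_0$, writes $C_0$ as a sum of \emph{final} cells and one
leftover cell of mass below $2\xi$. For each final cell $C$, it returns
$\mathcal{T}$, $S$, $\chi$, and numbers $\pi_j\leq32p_j(C)$ for which (ii) and
(iii) hold with $\QQ=\PP_C$ and every $A\subseteq U$.
\end{proposition}

\begin{IEEEproof}
If $\PP(C_0)$ fails a test at level $\xi$, return $C_0$ as the leftover.
Otherwise, start from the partition $\{C_0\}$ and write
$\lambda_C:=\PP(C)/\PP(C_0)$. Call a cell \emph{small} if $\lambda_C$ fails a
test at level $e^{-2K}/2$. For any other cell $C$ and each of its listed sets
$T$, define
\begin{align*}
S(T):=\{j\in U:\hat p_j(Cx_T)\geq16\hat p_j(C)\}.
\end{align*}
Replace $C$ by $CE$ and $C(1-E)$ if, for some listed $T$, one of the following
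rules applies:
\begin{itemize}
\item[(a)] $\sum_{j\in S(T)}\hat p_j(C)>b/8$, and $E=x_T$;
\item[(b)] $\sum_{j\in S(T)}\hat p_j(C)\leq b/8$,
$E=\one\{|x\cap S(T)|>b\}$, and $\PP_C\{E=1\}$ passes a test at level $\tau$.
\end{itemize}
Treat the two new cells in the same way. A cell that is neither small nor
split is final.

For a final cell, take $\pi_j:=16\hat p_j(C)$. Then (ii) follows from the
definition of $S(T)$ and~\eqref{eqn:estimate}. Let $\chi$ indicate that
$|x\cap S(T)|\leq b$ for every listed $T$. As neither rule applies,
$\PP_C\{\chi=0\}\leq2\tau(d+1)^h\leq\alpha/4$, which is (iii).

To bound the mass of the small cells, consider one split. Write
$z:=\PP_C\{E=1\}\geq\tau$, $p_j:=p_j(C)$, and $q_j:=p_j(CE)$. Let $p(S)$ and
$q(S)$ be the sums of $p_j$ and $q_j$ over $S=S(T)$. Under either rule,
\begin{align}\label{eqn:boost}
q(S)>b\quad\mbox{and}\quad q(S)\geq8p(S).
\end{align}
Under (a), this is because $q_j\geq8\hat p_j(C)\geq8p_j$ on $S$. Under (b),
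it is because $q(S)>b$ and $p(S)\leq b/8$. Since $zq(S)\leq p(S)$, we also
have $z\leq1/8$. Define the concave potential
\begin{align*}
\Phi(C):=\sum_{j\in U}p_j(C)\ln\frac{2}{p_j(C)}.
\end{align*}
It lies in $[0,(m+1)\ln(2d)]$, because $p_j\in[1/d,2]$ and
$\sum_{j\in U}p_j\leq m+1$. At the point $q_j$, the tangent of
$t\mapsto t\ln(2/t)$ at $p_j$ exceeds this function by
$q_j\ln(q_j/p_j)-q_j+p_j\geq0$. We use this gap for $CE$ and $j\in S$, and
bound all other terms by their tangents. The log-sum inequality
and~\eqref{eqn:boost} then give
\begin{align*}
\Phi(C)&-z\Phi(CE)-(1-z)\Phi(C(1-E))\\
&\geq z\sum_{j\in S}\Big(q_j\ln\frac{q_j}{p_j}-q_j+p_j\Big)\\
&\geq zq(S)(\ln8-1)\geq zb.
\end{align*}
Thus the split lowers $\sum_C\lambda_C\Phi(C)$ by at least $\lambda_Czb$. It
raises the entropy $\sum_C\lambda_C\ln(1/\lambda_C)$ by $\lambda_C$ times the
binary entropy of $z$, that is, by at most $\lambda_Cz\ln(e/\tau)$. Hence the
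entropy never exceeds $K$. Small cells have $\ln(1/\lambda_C)>2K$, so together
they carry at most half of the mass of $C_0$.

Every cell has $\lambda_C\geq\tau e^{-2K}/2$, so the splitting stops with at
most $2e^{2K}/\tau$ cells. Now add up the small cells and repeat the whole
procedure with their sum in place of $C_0$. The mass is at least halved each
time. The initial test therefore fails after at most $1+\log_2(1/\xi)$
repetitions. Each cell is formed from earlier ones by addition or by
multiplication with an explicit indicator, so the cells can be evaluated
within the stated cost.
\end{IEEEproof}

It remains to make the records sparse and to secure condition (i). Both are
done in the proof of our main theorem.

\begin{theorem}\label{tho:features}
There is a query algorithm of cost $N=\exp(\tO(d^{3/10}))$ that, for every
$\PP$, returns at most $N$ features $\phi_i:\{0,1\}^d\to[0,1]$ with the
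following property. For every $A\subseteq[d]$, there is a vector $c_A$ with
$\|c_A\|_1\leq N$ and
\begin{align}\label{eqn:features}
\EE^{\PP}\{|f_A(x)-c_A^\top\phi(x)|\}\leq\alpha.
\end{align}
Both $\phi(x)$ and $c_A$ can be computed in time $N$ without further queries.
\end{theorem}

\begin{IEEEproof}
We obtain error $6\alpha$, which suffices after rescaling $\alpha$. Choose
\begin{gather*}
m:=8\lceil d^{7/10}\rceil,\quad s:=\lceil d^{3/10}\rceil,\quad
b:=\lceil d^{6/10}\rceil,\\
\nu:=\lceil(m/s)\ln(m/\alpha)\rceil,\quad \mu:=32(\nu+2),\\
t:=\lceil(16d/m)\ln(1/\alpha)\rceil,\quad \xi:=\alpha/(t(d+1)^s),
\end{gather*}
and take $h$ and $\tau$ from~\eqref{eqn:parameters}.

\emph{Construction.} Build a tree of $\{0,1\}$-valued cells with root
$C\equiv1$. A node is a leaf if its depth is $t$ or its mass fails a test at
level $\xi$. At any other node $C$, let
\begin{align*}
U:=\{j:\hat p_j(C)\leq m/(2d)\}.
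\end{align*}
The children of $C$ are $C(1-x_j)$ for $j\notin U$, and
$C\one\{|x\cap U|>m\}$. The \emph{sparse cell} of this node is
$B:=C\one\{|x\cap U|\leq m\}$.

Divide each sparse cell according to $s$ independent draws from the ones of
the record in $U$, padded to $m$ items with a dummy index $0$. Formally, put
$x_0:=m-|x\cap U|$ and
\begin{align*}
B_\sigma:=B\prod_{l=1}^s\frac{x_{\sigma_l}}{m},\quad
\sigma\in(U\cup\{0\})^s.
\end{align*}
These cells add up to $B$. Apply Proposition~\ref{prop:partition} to each
$B_\sigma$. The features are the products $C\chi x_T$, where $C$ is a final
cell, $\chi$ is its function, and $|T|$ is at most the degree bound of
Proposition~\ref{prop:expansion}.

The tree has at most $(d+2)^t$ nodes, and each gives at most $(d+1)^s$ cells
$B_\sigma$. We have $\mu=\tO(d^{4/10})$ and $\ln(1/\tau)=\tO(d^{2/10})$. Hence
$t$, $s$, $\ln(1/\xi)$, $K=\tO(m\sqrt{\mu}/b)$, and the degree bound are all
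$\tO(d^{3/10})$. This gives the claimed cost and number of features.

\emph{Approximation.} Fix $A$ and follow one path from the root. If
$A\not\subseteq U$ at the current node $C$, pick $j\in A\setminus U$ and move
to $C(1-x_j)$. The part $Cx_j$ is left behind, and $f_A=0$ on it. Its share of
the mass of $C$ exceeds $m/(4d)-1/d\geq m/(8d)$. If $A\subseteq U$,
\emph{select} the sparse cell and move to $C\one\{|x\cap U|>m\}$. The mean of
$|x\cap U|$ under $\PP_C$ is at most $m/2$, so the selected cell has at least
half of the mass of $C$. In both cases, at least a fraction $m/(16d)$ of the
mass is removed. The path thus ends at a leaf of mass at most
$\max\{\alpha,2\xi\}\leq2\alpha$.

The constant function one is the sum of this leaf, the parts left behind, and
at most $t$ selected cells. The leftovers inside the selected cells have total
mass at most $2\xi t(d+1)^s=2\alpha$. Call a final cell inside a selected cell
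\emph{good} if $\sum_{j\in A}\pi_j\leq\mu$. For a good cell $C$,
Proposition~\ref{prop:expansion} with $\QQ=\PP_C$ supplies a polynomial $g_C$.
We define $c_A$ by
\begin{align*}
c_A^\top\phi:=\sum_{C\ \mathrm{good}}C\chi_Cg_C.
\end{align*}
Its norm and computation time are as claimed, and the good cells contribute at
most $\alpha$ to the error.

Consider a final cell $C$, inside $B_\sigma$ for a selected $B$, that is not
good. If $\sigma$ has an entry in $A$, then $Cf_A=0$ and there is no error.
Suppose that $\sigma$ avoids $A$. As $\sum_{j\in A}p_j(C)>\mu/32$, the mean of
$M:=|x\cap A|$ under $\PP_C$ exceeds $\nu+1$. Since $M\leq m$ on $B$, it
follows that $\PP(C)\leq m\EE^{\PP}\{C\one\{M>\nu\}\}$. The cells $B_\sigma$
with $\sigma$ avoiding $A$ add up to $B(1-M/m)^s$. The total mass of all such
$C$ inside $B$ is therefore at most
\begin{align*}
m\EE^{\PP}\{B(1-M/m)^s\one\{M>\nu\}\}
&\leq me^{-s\nu/m}\PP(B)\\
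&\leq\alpha\PP(B).
\end{align*}
The selected cells have total mass at most one, so these cells contribute at
most $\alpha$. The four contributions add up to at most $6\alpha$.
\end{IEEEproof}

\subsection{Distributionally-Robust Estimation and Learning}
The features provide an ambiguity set whose members nearly agree on every
marginal. From here on, $\epsilon\in(0,1]$ and $\beta\in(0,1/2)$.

\begin{theorem}\label{tho:marginals}
There is an $\epsilon$-locally differentially private protocol whose number of
users and running time are at most
\begin{align}\label{eqn:cost}
\exp(\tO(d^{3/10}))\,\epsilon^{-2}\ln(1/\beta)
\end{align}
with the following property. For every $\PP$, with probability at least
$1-\beta$, its ambiguity set $\mathcal{G}$ contains $\PP$ and
\begin{align*}
\max_{A\subseteq[d]}\ \sup_{\GG\in\mathcal{G}}
|\EE^{\GG}\{f_A\}-\hat f_A|\leq\alpha.
\end{align*}
Each $\hat f_A$ can be computed from the output of the protocol in time
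$\exp(\tO(d^{3/10}))$.
\end{theorem}

\begin{IEEEproof}
Run the algorithm of Theorem~\ref{tho:features} with accuracy $\alpha/2$,
query every feature with tolerance $\alpha/(2N)$, and set
$\hat f_A:=c_A^\top\hat\phi$. For each $\GG\in\mathcal{G}$, the approximation
error under $\GG$ is at most $\alpha/2$, by the observation
after~\eqref{eqn:ambiguity}. The error from $\hat\phi$ is at most
$\|c_A\|_1\alpha/(2N)\leq\alpha/2$. Now apply Theorem~\ref{tho:ldp}.
\end{IEEEproof}

Problem~\eqref{eqn:risk} has exponentially many variables, so knowing the
marginals does not by itself solve it quickly. We optimize over the span of
the features instead. This gives an out-of-sample certificate of the kind
sought in~\cite{farokhi}, and the certificate is at most $J^*+\alpha$.

\begin{theorem}\label{tho:learning}
Under Assumption~\ref{assum:loss}, an $\epsilon$-locally differentially
private protocol, with users and time bounded by~\eqref{eqn:cost}, returns a
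predictor $\widehat{\mathfrak{M}}$ and a number $\hat J$ with the following
property. For every $\PP$, with probability at least $1-\beta$, we have
$\PP\in\mathcal{G}$ and
\begin{align*}
\sup_{\GG\in\mathcal{G}}\EE^{\GG}\{\ell(\widehat{\mathfrak{M}}(x),y)\}
\leq\hat J\leq J^*+\alpha.
\end{align*}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{tho:ldp}, it is enough to give a query algorithm. Apply
Theorem~\ref{tho:features} with accuracy $\alpha/(4R)$ and define the convex
function $F(c):=\EE^{\PP}\{\ell(c^\top\phi(x),y)\}$. If $\theta$
attains~\eqref{eqn:risk}, then $c^*:=\sum_A\theta_Ac_A$ satisfies
$\|c^*\|_2\leq RN$ and $F(c^*)\leq J^*+\alpha/4$.

As in~\cite{fgv}, each coordinate
$\EE^{\PP}\{\ell'(c^\top\phi,y)\phi_i\}$ of a subgradient of $F$ is a
statistical query. At tolerance $\rho\leq1$, the vector of answers has
Euclidean norm at most $2\sqrt N$ and error at most $\rho\sqrt N$. Run $t$
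steps of projected subgradient descent, starting from zero, on the Euclidean
ball of radius $RN$. With gradients of norm at most $G$ and step size
$RN/(G\sqrt t)$, this method has average regret at most $RNG/\sqrt t$ against
every point of the ball~\cite{zinkevich}. By convexity, the average iterate
$\bar c$ satisfies
\begin{align*}
F(\bar c)\leq F(c^*)+2RN^{3/2}(t^{-1/2}+\rho).
\end{align*}
The last term is at most $\alpha/4$ for $t$ and $1/\rho$ polynomial in
$RN/\alpha$. Set $\widehat{\mathfrak{M}}:=\bar c^\top\phi$. Its loss is
bounded by $1+RN^{3/2}$ in absolute value, so one rescaled query estimates its
risk to within $\alpha/4$. Let $\hat J$ be this estimate plus $\alpha/4$. The
first inequality holds by~\eqref{eqn:ambiguity}, and
$\hat J\leq F(\bar c)+\alpha/2\leq J^*+\alpha$.
\end{IEEEproof}

A hinge-type loss now gives the two classification results.

\begin{theorem}\label{tho:dnf}
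Let $\mathcal{Y}=\{0,1\}$. An $\epsilon$-locally differentially private
protocol, with users and time bounded by~\eqref{eqn:cost}, returns a
classifier such that, for every $\PP$, the following statements hold with
probability at least $1-\beta$.
\begin{enumerate}
\item Its error is at most $\min_A\PP\{f_A(x)\neq y\}+\alpha$.
\item If $y$ is given by a DNF formula in $x$ with at most $R$ terms, its
error is at most $\alpha$.
\end{enumerate}
In particular, without privacy, conjunctions are agnostically learnable and
polynomial-size DNF formulas are PAC learnable from random examples, under
every distribution and to inverse-polynomial accuracy, in time
$\exp(d^{3/10}\log^{O(1)}d)$.
\end{theorem}

\begin{IEEEproof}
Use the query algorithm of Theorem~\ref{tho:learning} with accuracy
$\alpha/4$, $\ell(v,1):=\max\{1-v,0\}$, and $\ell(v,0):=\max\{v,0\}$. The risk
of a single conjunction equals its error. If $y$ is given by a DNF formula,
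the sum of its terms has zero risk. It thus suffices to reach error
$J^*+\alpha$.

Let $t:=\lceil4/\alpha\rceil$ and consider the classifiers
$\one\{\widehat{\mathfrak{M}}(x)\geq i/t\}$ for $i\in[t]$. The fraction of
them that err at $(x,y)$ is at most $\ell(\widehat{\mathfrak{M}}(x),y)+1/t$.
So one of them has error at most $J^*+\alpha/2$. Query all their errors with
tolerance $\alpha/4$, return the one with the smallest answer, and apply
Theorem~\ref{tho:ldp}. A learner with clean examples can simulate the protocol
with $\epsilon=1$.
\end{IEEEproof}

\begin{remark}[Role of Interaction]
The cells are chosen after looking at the data. This is why
Theorem~\ref{tho:marginals} can go below the non-interactive lower bound
of~\cite{enu}, and why Theorem~\ref{tho:dnf} does not conflict with the lower
bound of~\cite{rs} for fixed features.
\end{remark}

\section{Conjunctions with Bounded Width}
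We now turn to the case in which only conjunctions with $|A|\leq k$ matter,
where $1\leq k\leq d$. The records may be dense, so the exceptional sets are
instead made to have a small intersection with $A$. As $A$ is unknown, we
track it with multiplicative weights in the manner of
Winnow~\cite{littlestone} and explore all possible updates.

\begin{theorem}\label{tho:width}
If all conjunctions are restricted to width at most $k$, then
Theorems~\ref{tho:features}--\ref{tho:dnf} hold with $\tO(k^{3/7})$ in place
of $\tO(d^{3/10})$.
\end{theorem}

\begin{IEEEproof}
Only Theorem~\ref{tho:features} needs a new proof, and it suffices to obtain
error $5\alpha$. Choose
\begin{gather*}
\lambda:=8k^{-3/7},\quad \mu:=\lceil4\lambda k\rceil,\quad
b:=\lceil k^{6/7}\rceil,\quad \eta:=b/k,\\
t_0:=\lceil(4+3\ln d)/\eta\rceil,\quad
t_1:=\lceil(4/\lambda)\ln(1/\alpha)\rceil,\\
t_2:=t_0+2t_0\lceil\log_2(1/\alpha)\rceil,
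\end{gather*}
and take $h$ and $\tau$ from~\eqref{eqn:parameters}.

\emph{Construction.} A state is a pair $(C,w)$ of a $\{0,1\}$-valued cell and
positive weights on $[d]$. Write $w(S):=\sum_{j\in S}w_j$. At the root,
$C\equiv1$ and $w\equiv1$. For a state and each listed set $T$ of its cell,
define
\begin{align*}
U&:=\{j:\hat p_j(C)\leq\lambda\},\\
S(T)&:=\{j\in U:\hat p_j(Cx_T)>4\lambda\}.
\end{align*}
If $w(S(T))>\eta w([d])/4$ for some listed $T$, fix one such $T$. The state
then has two children: the \emph{entry} $(Cx_T,w)$ and the \emph{skip}
$(C(1-x_T),w)$. Otherwise, the state is \emph{settled}. Its children are the
\emph{pins} $(C(1-x_j),w)$ for $j\notin U$ and, for each listed $T$, the
\emph{update} that keeps $C$ and doubles the weights on $S(T)$. We abandon a
state, without computing the above, if its path contains $t_1$ pins, if its
path contains $t_2$ entries and updates in total, or if its mass fails a test
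at level $\xi$.

After a skip, $x_T$ vanishes on the cell and $T$ is never listed again. A run
of skips therefore has length at most $(d+1)^h$, and only its last state can
be settled. From any state, the next move other than a skip is thus one of at
most $d$ pins or one of at most $2(d+1)^h$ entries and updates. Whatever $\xi$
is, the number of states is bounded by some
\begin{align*}
N_0=\exp\big(O((t_1+ht_2)\ln(2d))\big)=\exp(\tO(k^{3/7})),
\end{align*}
since $h=\tO(k^{2/7})$ and $t_2=\tO(k^{1/7})$. Take $\xi:=\alpha/N_0$. The
features are the products $Cx_T$, where $C$ is the cell of a settled state and
$|T|$ is at most the degree bound $\tO(k^{3/7})$ of
Proposition~\ref{prop:expansion}.

\emph{Approximation.} Fix $A$ with $|A|\leq k$, draw $x$ from $\PP$, and walk
down the tree. Stop at any abandoned state. At an unsettled state, move to the
child whose cell contains $x$. At a settled state, apply the first of these
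rules that fits.
\begin{enumerate}
\item If $A\not\subseteq U$, take the least $j\in A\setminus U$. If $x_j=1$,
stop, since $f_A(x)=0$. Otherwise, move to the pin of $j$.
\item If $|A\cap S(T)|>b$ for some listed $T$, move to the update of the first
such $T$.
\item Stop and call the state \emph{good}.
\end{enumerate}
Conditional on reaching $(C,w)$, the record has distribution $\PP_C$. The
cells of the good states are disjoint. Proposition~\ref{prop:expansion}
applies to each of them with $\pi_j=4\lambda$ and $\chi\equiv1$. We set
$c_A^\top\phi:=\sum_{C\ \mathrm{good}}Cg_C$. The error is at most $\alpha$
plus the probability of reaching an abandoned state.

States that fail the mass test are reached with total probability at most
$2\xi N_0=2\alpha$. For $j\notin U$, we have
$\PP_C\{x_j=1\}>\lambda/2-1/d\geq\lambda/4$. The walk therefore makes $t_1$
pins with probability at most $e^{-\lambda t_1/4}\leq\alpha$. After $t\geq1$
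updates, some $j\in A$ has $w_j\geq2^{tb/k}=2^{\eta t}$, while
$w([d])\leq de^{\eta t/4}$. So there are at most $3\eta^{-1}\ln d\leq t_0$
updates.

To count the entries, use the potential
\begin{align*}
\Psi(C,w):=\sum_{j\in[d]}\frac{w_j}{w([d])}
\min\Big\{\frac{p_j(C)}{\lambda},1\Big\}\in[0,1],
\end{align*}
which we set to zero once the walk stops. Each summand is concave in $p_j$ and
non-negative, so the first rule does not increase $\Psi$ in expectation. An
update increases it by at most $\eta/4$. Consider an unsettled state, and let
$z$ be the conditional probability of its entry. For $j\in S(T)$, we have
$p_j(C)\leq\lambda$ and $p_j(Cx_T)>2\lambda$. The expected value of
$\min\{p_j/\lambda,1\}$ therefore drops by at least $z$ for these $j$, and it
does not rise for the others. Hence $\Psi$ drops by at least $z\eta/4$ in
expectation.

Summing these changes shows that, from any reachable state, the expected
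number of further entries is at most $4/\eta+3\eta^{-1}\ln d\leq t_0$. By
Markov's inequality, $2t_0$ further entries occur with conditional probability
at most $1/2$. Applying this $\lceil\log_2(1/\alpha)\rceil$ times, the walk
makes $t_2-t_0$ entries with probability at most $\alpha$. An abandoned state
is thus reached with probability at most $4\alpha$.
\end{IEEEproof}

\begin{remark}[Range of Improvement]
The notation $\tO$ hides powers of $\ln d$. At constant accuracy,
Theorem~\ref{tho:width} thus improves on $d^{O(\sqrt{k})}$ once $k$ exceeds a
fixed power of $\ln d$. Theorem~\ref{tho:features} is the better of the two
constructions when $k$ is above roughly $d^{7/10}$.
\end{remark}

\section{Conclusions}
We showed that interactive local privacy permits an ambiguity set that is
tight for all marginals of an arbitrary distribution on $d$ binary attributes,
at a cost of $\exp(\tO(d^{3/10}))$ users and operations. The same features
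lowered the exponent for agnostic learning of conjunctions and for PAC
learning of DNF formulas from $1/3$ to $3/10$. For width $k$, the exponent was
lowered from $k^{1/2}$ to $k^{3/7}$, up to logarithmic factors. These gains
are asymptotic, the protocols use many rounds, and the learned predictors need
not be conjunctions or DNF formulas themselves. We do not claim that the new
exponents are optimal. At inverse-polynomial accuracy, the lower bounds for
statistical-query algorithms that we know of are only
quasi-polynomial~\cite{feldman}.

\begin{thebibliography}{99}

\bibitem{klnrs}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith,
``What can we learn privately?,'' {\em SIAM Journal on Computing}, vol.~40,
no.~3, 2011.

\bibitem{farokhi}
F.~Farokhi, ``Distributionally-robust machine learning using locally
differentially-private data,'' arXiv:2006.13488, 2020.

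\bibitem{tuv}
J.~Thaler, J.~Ullman, and S.~Vadhan, ``Faster algorithms for privately
releasing marginals,'' in {\em Proceedings of ICALP}, 2012.

\bibitem{enu}
A.~Edmonds, A.~Nikolov, and J.~Ullman, ``The power of factorization mechanisms
in local and central differential privacy,'' in {\em Proceedings of STOC},
2020.

\bibitem{hrs}
M.~Hardt, G.~N. Rothblum, and R.~A. Servedio, ``Private data release via
learning thresholds,'' in {\em Proceedings of SODA}, 2012.

\bibitem{ghru}
A.~Gupta, M.~Hardt, A.~Roth, and J.~Ullman, ``Privately releasing conjunctions
and the statistical query barrier,'' in {\em Proceedings of STOC}, 2011.

\bibitem{kss}
M.~J. Kearns, R.~E. Schapire, and L.~M. Sellie, ``Toward efficient agnostic
learning,'' {\em Machine Learning}, vol.~17, 1994.

\bibitem{kkms}
A.~T. Kalai, A.~R. Klivans, Y.~Mansour, and R.~A. Servedio, ``Agnostically
learning halfspaces,'' {\em SIAM Journal on Computing}, vol.~37, no.~6, 2008.

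\bibitem{dkr}
I.~Diakonikolas, D.~M. Kane, and L.~Ren, ``Faster algorithms for agnostically
learning disjunctions and their implications,'' arXiv:2504.15244, 2025.

\bibitem{valiant}
L.~G. Valiant, ``A theory of the learnable,'' {\em Communications of the ACM},
vol.~27, no.~11, 1984.

\bibitem{ks}
A.~R. Klivans and R.~A. Servedio, ``Learning DNF in time
$2^{\tilde O(n^{1/3})}$,'' in {\em Proceedings of STOC}, 2001.

\bibitem{rs}
A.~A. Razborov and A.~A. Sherstov, ``The sign-rank of AC$^0$,'' {\em SIAM
Journal on Computing}, vol.~39, no.~5, 2010.

\bibitem{ns}
N.~Nisan and M.~Szegedy, ``On the degree of Boolean functions as real
polynomials,'' {\em Computational Complexity}, vol.~4, 1994.

\bibitem{sv}
S.~Sachdeva and N.~K. Vishnoi, ``Faster algorithms via approximation theory,''
{\em Foundations and Trends in Theoretical Computer Science}, vol.~9, no.~2,
2014.

\bibitem{rt}
P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality
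constraints using SDP hierarchies,'' in {\em Proceedings of SODA}, 2012.

\bibitem{eldan}
R.~Eldan, ``Taming correlations through entropy-efficient measure
decompositions with applications to mean-field approximation,''
{\em Probability Theory and Related Fields}, vol.~176, 2020.

\bibitem{whitney}
H.~Whitney, ``A logical expansion in mathematics,'' {\em Bulletin of the
American Mathematical Society}, vol.~38, 1932.

\bibitem{bfs}
L.~Babai, P.~Frankl, and J.~Simon, ``Complexity classes in communication
complexity theory,'' in {\em Proceedings of FOCS}, 1986.

\bibitem{bgk}
R.~Bottesch, D.~Gavinsky, and H.~Klauck, ``Correlation in hard distributions
in communication complexity,'' in {\em Proceedings of APPROX/RANDOM}, 2015.

\bibitem{kearns}
M.~Kearns, ``Efficient noise-tolerant learning from statistical queries,''
{\em Journal of the ACM}, vol.~45, no.~6, 1998.

\bibitem{fgv}
V.~Feldman, C.~Guzm\'an, and S.~Vempala, ``Statistical query algorithms for
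mean vector estimation and stochastic convex optimization,'' in
{\em Proceedings of SODA}, 2017.

\bibitem{zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal
gradient ascent,'' in {\em Proceedings of ICML}, 2003.

\bibitem{littlestone}
N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new
linear-threshold algorithm,'' {\em Machine Learning}, vol.~2, 1988.

\bibitem{feldman}
V.~Feldman, ``A complete characterization of statistical query learning with
applications to evolvability,'' in {\em Proceedings of FOCS}, 2009.

\end{thebibliography}
\end{document}
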